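# Decoding Complexity of Tree Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every tree shape and up to a constant factor, how many neurons a recursive ReLU decoder needs to produce all labelings of the shape. The answer is the least $n$ such that, in every connected piece of the shape, some $n$ paths cover a fraction $1/n$ of the nodes. We also obtain the trade-off between neurons and code dimension. In particular, a class of shapes admits a decoder of fixed size if and only if it has linear growth, and trees with $b$ leaves take $\Theta(\sqrt b)$ neurons. The lower bounds hold for all piecewise polynomial activation functions.

## 1. Introduction

A neural network can turn a vector into a tree by computing a root label and one vector for each subtree, and then treating these vectors in the same way. This dynamics underlies the RAAM [14], the LRAAM [16], and recent tree autoencoders [13]. Hammer [8] exhibited two extreme cases. Trees with at most $b$ leaves can be decoded from dimension $2b$ with a number of neurons independent of their size, whereas all binary trees of height $T$ require $2^{\Omega(T)}$ neurons; see also [9]. To our knowledge, the shapes between these extremes have not been classified.

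Here we ask which property of a shape makes it expensive. One might suspect the number of leaves or the nesting depth of the branchings, but both can be unbounded for a single decoder. We show that the cost is determined by how well the pieces of the shape can be covered by few paths.

The lower bound counts sign conditions as in [7], with auxiliary variables as in [2] for a part of the tree. The main work is the upper bound. A real number can serve as a stack [15], but a stack offers no way of jumping over the left subtree in order to read the right one. Nor can we simply store neighboring nodes close together, since trees of bounded local density may have unbounded bandwidth [4]. Layouts of trees for external memory [5] rely on random access to blocks, which is not available here. Our decoder therefore rearranges its code while it descends. It uses zones of doubling size as in [10] and a stopping time argument of the kind introduced in [3].

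After the definitions we state the results and prove the lower bound. Sections 4 and 5 contain the construction. As in the lower bounds of [8], codes are exact real vectors and the way they are computed is not restricted.

## 2. The dynamics and the density of a shape

Fix a fan-out $k\ge2$ and a finite alphabet $\Sigma=\{0,1,\dots\}$ with at least two labels. Constants in $O,\Omega,\Theta$ depend only on $k$, $\Sigma$, and the activation function. A tree is either empty, written $\perp$, or of the form $a(t_1,\dots,t_k)$ with $a\in\Sigma$. Erasing the labels of a nonempty tree gives its **shape**.

A network is acyclic. Each neuron applies the activation function or the identity to an affine function of the inputs and of earlier neurons. Outputs count as neurons. The ReLU is $z_+=\max(z,0)$.

**Definition 1** *A network* $\mathrm{dec}=(\mathrm{dec}_0,\dots,\mathrm{dec}_k):\mathbb R^m\to\mathbb R\times(\mathbb R^m)^k$ *and a set* $F\subset\mathbb R^m$ *define*
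$$\mathcal D(x)=\begin{cases}\perp&\text{if }x\in F,\\ a(\mathcal D(\mathrm{dec}_1(x)),\dots,\mathcal D(\mathrm{dec}_k(x)))&\text{otherwise,}\end{cases}$$
*where $a$ is the label nearest to* $\mathrm{dec}_0(x)$*, the smaller one in case of a tie. The network* **decodes** *a set of trees if, for some $F$, all of them are values of $\mathcal D$. We write $N_m(\tau)$ for the least number of neurons which decode all labelings of the shape $\tau$ from $\mathbb R^m$, and $N(\tau)=\min_mN_m(\tau)$.*

**Definition 2** *A* **piece** *of $\tau$ is a nonempty connected set $U$ of nodes. Let $\lambda_m(U)$ be the largest number of nodes of $U$ covered by $m$ downward paths. The* **$m$-density** *of $\tau$ is*
$$\rho_m(\tau)=\max_U\frac{|U|}{\lambda_m(U)},\qquad\text{and we put}\qquad\nu(\tau)=\min\{n\mid\rho_n(\tau)\le n\}.$$

Note that $\rho_m$ is nonincreasing in $m$ and that $\rho_m\le c\,\rho_{cm}$ for integers $c\ge1$. Let $U_r$ denote the set of nodes of $U$ which have a descendant in $U$ at distance $r$.

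**Lemma 3** $\lambda_m(U)=\min_{r\ge0}(|U_r|+mr)$.

**Proof:** A path in $U$ has at most $r$ nodes outside $U_r$, which gives "$\le$". Conversely, decompose $U$ into paths by joining each inner node to a child of greatest height. If these paths have $\ell_1\ge\ell_2\ge\dots$ nodes, the sequence being continued by zeros, then $|U_r|=\sum_i(\ell_i-r)_+$. For $r=\ell_m$ we get $|U_r|+mr=\ell_1+\dots+\ell_m\le\lambda_m(U)$. □

## 3. Decoding of trees with a given shape

How large are $N_m(\tau)$ and $N(\tau)$? The densities give the answer.

**Theorem 4** *For the ReLU activation there is a constant $m_0$ such that, for every shape $\tau$ and every $m\ge m_0$,*
$$N_m(\tau)=\Theta\big(m+\rho_m(\tau)\big)\qquad\text{and}\qquad N(\tau)=\Theta\big(\nu(\tau)\big).$$

Both directions hold in a stronger form.

**Theorem 5** *For every piecewise polynomial activation function with finitely many pieces, and all $\tau$ and $m$, we have $N_m(\tau)=\Omega(m+\rho_m(\tau))$.*

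**Theorem 6** *There is a constant $m_0$ such that, for all integers $\rho\ge m\ge1$, a single ReLU network with rational weights, $O(\rho)$ neurons, and code dimension at most $m_0m$ decodes all trees of $m$-density at most $\rho$.*

**Proof of Theorem 4:** Apply Theorem 6 with $m'=\lfloor m/m_0\rfloor$, use $\rho_{m'}\le2m_0\rho_m$, and pad the codes with zeros. Together with Theorem 5 this gives the first claim. For the second, apply Theorem 6 with $m=\rho=\nu$, and observe that $m+\rho_m\ge\nu$ for all $m$. □

**Proof of Theorem 5:** We use the following bound [1]. Let a real variety of dimension $m$ in $\mathbb R^n$ be defined by polynomials of degree at most $d$, and let $D\ge2d$. Then $s$ polynomials of degree at most $D$ realize at most $(sD)^md^{\,n-m}O(1)^n$ sign vectors on the variety.

Let dec have $N$ neurons, so that $N\ge m$. Let the activation have at most $q$ pieces of degree at most $d$, where $q,d\ge2$. We show $|U|=O(N\lambda_m(U))$ for every piece $U$ of $\tau$. Choose $r$ attaining the minimum in Lemma 3 and put $S=U_r$. We may assume $r\ge1$, since otherwise $|U|=\lambda_m(U)$.

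Fix which polynomial piece each neuron uses at each node of $S$. There are at most $q^{N|S|}$ choices. Introduce $m$ variables for the code at the top node of $U$, and one variable for each neuron at each node of $S$. The equations of the neurons have degree at most $d$. They define the graph of a polynomial map, which is a variety of dimension $m$ in $\mathbb R^{m+N|S|}$.

The path from the top of $U$ to a node $u\in U$ has at most $r$ nodes outside $S$. For each of the at most $q^{Nr}$ choices of polynomial pieces at these nodes, the arguments of the neurons at $u$ and the label output at $u$ are polynomials of degree at most $d^{Nr}$ in our variables. Subtract the breakpoints from the arguments, and $1/2$ from the output. This gives $s\le|U|q^{Nr}(qN+1)$ polynomials in total. Their signs determine, from the top downwards, which pieces are really used, and hence the labeling of $U$ by $0$ and $1$.

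All $2^{|U|}$ such labelings occur. Taking $D=2d^{Nr}$ and logarithms, we obtain
$$|U|=O(N|S|+mNr+m\log|U|).$$
The first two terms add up to $N\lambda_m(U)$. The third is $O(N\lambda_m(U))$ because $|U|\le k^{\lambda_1(U)}$. □

The proof allows a different network at every node. Hence using the same ReLU network at all nodes costs only a constant factor. A complete binary tree with $T$ levels has $\lambda_m\le mT$, so the piecewise polynomial case of the exponential bound in [8] is included. We can now say exactly when limited resources suffice.

**Corollary 7** *One ReLU network decodes all labelings of all shapes in a class if and only if the class has* **linear growth***, i.e., for some $c$ every node has at most $cr$ descendants at distance less than $r$, for all $r\ge1$. Then $O(c)$ neurons and dimension $m_0$ suffice.*

**Proof:** The least admissible $c$ for $\tau$ is $\rho_1(\tau)$. Use Theorem 6 for sufficiency, and Theorem 5 with $\rho_1\le m\rho_m$ for necessity. □

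**Corollary 8** *Decoding all trees with at most $b$ leaves from dimension $m\ge m_0$ takes $\Theta(m+b/m)$ ReLU neurons. With the best dimension it takes $\Theta(\sqrt b)$.*

**Proof:** Every piece is a union of at most $b$ paths, so $\rho_m\le\max(1,b/m)$. Attaching very long paths of equal length to the $b$ leaves of a fixed shape approaches this value. Apply Theorems 5 and 6 as before. □

For an example, let $\tau_0$ be a single node, and let $\tau_i$ be a path of $\alpha^i$ nodes with two copies of $\tau_{i-1}$ below its end. These shapes are subdivisions of complete binary trees.

For $\alpha=3$ one fixed network decodes all of them. Indeed, a node on the top path of $\tau_i$ has at most $2r$ descendants at distance less than $r$ if $r\le3^{i-1}$, and at most $|\tau_i|\le3^{i+1}\le9r$ otherwise.

For $\alpha=2$ each of the $i+1$ generations of paths has $2^i$ nodes, and $\lambda_m(\tau_i)\le(\log_2m+3)2^i$. In any piece, the number of nodes per generation is nonincreasing from its second generation on, and $m$ paths cover its first $\lfloor\log_2m\rfloor+1$ generations. Thus $\rho_m=\Theta(1+i/\log m)$ for $m\ge2$, and a shape of this family with $n$ nodes takes $\Theta(\log n/\log\log n)$ neurons.

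## 4. Routing of the labels

We turn to Theorem 6. Fix a tree $t$ of $m$-density at most $\rho$. The decoder will keep the nodes it has not yet reached on a *belt*, which it consumes while descending, and on $O(m)$ *shelves*, which stand still. Data on the belt approach without extra work, but the belt holds little. The shelves hold more, but reaching far into a shelf takes time. In this section we plan the transfers between them, working backwards from the leaves to the root. We must show that neither store overflows and that transfers are rare on every path.

**Windows.** Put
$$G=2+2\lfloor\tfrac18\log_k\rho\rfloor,\qquad s_j=2^j\rho G,\qquad L_j=6s_j,\qquad C_j=24s_j.$$
Then $k^{4G}=O(\rho)$ and $\log(2\rho)=O(G)$. Cut $t$ above every node whose depth is a multiple of $G$, and contract the components to **vertices**. Attach infinite paths of empty vertices above the root and below each leaf. From now on depth refers to this tree, in which the old root has depth $0$, and "below" includes equality. The nodes of $t$ are called **tokens**. Fix $J$ with $2^J>|t|$.

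A **window** of level $j\in\{0,\dots,J\}$ is a pair $Q=(I,v)$. Here $I=[a,b)$ is an interval of depths with $b=a+2^j$ and $2^j\mid a$, and the **anchor** $v$ is a vertex of depth $a-2^j$. The letters $I,a,b,j$ always refer to $Q$, and $i$ denotes the level of a window $P$. Let $T(Q)$ be the set of tokens below $v$ with depth in $I$.

A window $P$ **lies in** $Q$ if its interval is contained in $I$ and its anchor is below $v$. If moreover $i=j-1$, then $P$ is a **part** of $Q$ and $Q$ is its unique **cover**. The **predecessor** $Q^-$ has the interval $[a-2^j,a)$ and an ancestor of $v$ as anchor. The **successors** of $Q$, always denoted by $Q'$, are the windows with predecessor $Q$.

Let $P$ lie in $Q$. Its predecessor lies in $Q$ unless $P$ starts at $a$, in which case it lies in $Q^-$. Its successors lie in $Q$ unless $P$ ends at $b$, in which case they lie in successors of $Q$.

**An ideal plan.** First suppose that every window could put $s_j$ tokens on the belt for free. Fix a linear order of the tokens which refines depth, and let $Y^{(s)}$ be the set $Y$ without its $s$ last tokens (empty if $|Y|\le s$). This operation is monotone in $Y$. Define
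$$Y(Q)=\bigcup_{Q'}X(Q'),\qquad X(Q)=T(Q)\cup Y(Q)^{(s_j)},\qquad V(Q)=T(Q)\cup Y(Q)$$
by downward induction on $a$, all sets being empty for $a\ge2^J$. The unions are disjoint.

**Lemma 9** *We have $|X(Q)|\le3ms_j$. If $P$ lies in $Q$, then $V(P)\subset V(Q)$.*

**Proof:** Let $\mathcal S$ consist of the windows reached from $Q$ by a chain of successors all of whose members, including both ends, satisfy $|Y|>s_j$. Let $\mathcal S^+$ consist of $Q$ and the successors of members of $\mathcal S$. Unfolding the definition gives
$$|X(Q)|=\sum_{P\in\mathcal S^+}|T(P)|-s_j|\mathcal S|.$$
Let $U$ consist of the tokens in these sets $T(P)$ and those of their ancestors in $t$ which are below $v$. It is empty or a piece. For $r=3\cdot2^jG$, a node of $U_r$ has a descendant in some $T(P)$ at distance at least $r$. It is therefore a proper ancestor of the top node of the anchor of $P^-$, and $P^-\in\mathcal S$. At most $2^jG|\mathcal S|$ nodes of $U$ have this property. Lemma 3 yields $|U|\le\rho(2^jG|\mathcal S|+mr)=s_j|\mathcal S|+3ms_j$, which proves the first claim.

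For the second it suffices to treat parts $P$. We show by downward induction on $a$ that, in addition, $X(P)\subset X(Q)$ if $P$ starts at $a$. Write $T=T(Q)$, $Y=Y(Q)$, $s=s_{j-1}$. If $P$ ends at $b$, then $Y(P)\subset Y$ by induction, so $V(P)\subset V(Q)$ and $X(P)\subset T\cup Y^{(s)}$. If $P$ starts at $a$, it follows that $Y(P)\subset T\cup Y^{(s)}$. Hence $V(P)\subset V(Q)$ and
$$X(P)\subset T\cup(T\cup Y^{(s)})^{(s)}\subset T\cup Y^{(2s)}=X(Q),$$
since the tokens of $Y$ come after those of $T$. □

**Open and closed windows.** Transfers are not free, so we suspend them where data for many different paths compete. Partition $V(Q)$ into **groups**. Each token of $T(Q)$ is a group by itself, and the tokens of $Y(Q)$ are grouped by their ancestor vertex at depth $b$. The **weight** of $Q$ is
$$w(Q)=\sum_{\text{groups }g}\min(|g|,L_j).$$
If $Y_1,Y_2,\dots\subset V(Q)$ and no group meets two of these sets, then
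$$\sum_h\min(|Y_h|,L_j)\le w(Q).\tag{1}$$

Call $Q$ **quiet** if $w(Q)\le4L_j$ and **loud** if $w(Q)>33L_j$. All windows of level $J$ are quiet. A window of positive level is **open** if the smallest quiet or loud window in which it lies, possibly itself, is quiet. Otherwise it is **closed**. All windows of level $0$ are open. Thus a closed window is not quiet, and it is loud if its cover is open. An open window of positive level is not loud, and it is quiet if its cover is closed.

A **branch** $\pi$ is a path with one vertex at each depth in $\mathbb Z$. A window is **on** $\pi$ if its anchor is. The **exit** of a token is the depth of the last vertex of $\pi$ which it is below. The tokens of a group of $Q$ either have a common exit or all have exit at least $b$.

**Lemma 10** *Let $Q$ be quiet and on $\pi$. The intervals of the closed windows on $\pi$ which lie in $Q$ fill at most half of $I$.*

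**Proof:** The maximal such windows are loud. If $P$ is one of them, extend its interval $[a',b')$ to $[a'-2^i,b')$. Every finite family of intervals has a disjoint subfamily filling at least half of its union. Choose such a subfamily of the extended intervals.

For each chosen $P$, discard the group of $P$ with exits at least $b'$, if there is one. The other groups contribute more than $32L_i$ to $w(P)$, and their exits lie in the extended interval. They are subsets of $V(Q)$ by Lemma 9. A group of $Q$ meets at most one group of $P$, and it cannot contain exits from two chosen intervals. So (1) gives $\sum32L_i\le4L_j$. The chosen intervals therefore have total length at most $2^j/4$. □

**The real plan.** Each window gets three strings of tokens. Its **cargo** $W(Q)$ is passed to its cover and will be on the belt. Its **backlog** $Z(Q)$ is passed to its predecessor and will be on the shelves. Its **block** $B(Q)$ will be moved from the belt to a shelf. The cargo is a concatenation of **cells**, one for each depth in $I$.

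The definition is by induction on the level and, within a level, by downward induction on $a$. The **arrivals** of $Q$ are the tokens of $T(Q)$ if $j=0$, and the tokens in the cargoes of its parts otherwise. Let $Z^*$ be the concatenation of the backlogs of its successors. Parts and successors are taken in a fixed order.

- If $Q$ is closed, then $W(Q)$ and $B(Q)$ are empty, and $Z(Q)$ is $Z^*$ followed by the cargoes of the parts.
- If $Q$ is open, write $Z^*=B(Q)Z(Q)$. The length of $B(Q)$ is $\min(C_j,|Z^*|)$ if there are fewer than $C_j$ arrivals, and $0$ otherwise. For $j=0$ the only cell of $W(Q)$ is $T(Q)$ in breadth-first order. For $j>0$, cell $d$ is the concatenation of the cells $d$ of the parts. In both cases we then put $B(Q)$ at the front of the first cell.

So each token travels from its window of level $0$ through covers and predecessors, and it is below the anchors of all windows it visits. An open window with nonempty backlog has $|W(Q)|\ge C_j$. A window with nonempty block has $|W(Q)|<2C_j$.

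Let $\Phi(Q)$ be the total length of the backlogs of all windows which lie in $Q$ and start at $a$. It counts the tokens which pass from windows in $Q$ to windows in $Q^-$. Hence
$$\Phi(Q)+|W(Q)|=|T(Q)|+\sum_{Q'}\Phi(Q').\tag{2}$$

**Lemma 11** *We have $\Phi(Q)\le3|X(Q)|$. In particular, $|Z(Q)|\le9ms_j$ and $|W(Q)|\le3|V(Q)|$.*

**Proof:** Write $s=s_j$, $L=L_j$, $o=|T(Q)|$, $e=|X(Q)|$, and $e'=|X(Q')|$. Then $e=o+(\sum e'-s)_+$.

First we show that quiet windows satisfy
$$\Phi(Q)\le o+\Big(\sum\Phi(Q')-12s\Big)_+.\tag{3}$$
This is clear if $\Phi(Q)$ counts only tokens of $T(Q)$. Otherwise some token enters $Q$ at $b$ and leaves at $a$. Let $\pi$ be a branch through its vertex. For $d\in I$, consider the last window in $Q$ which the token visits and whose right endpoint exceeds $d$. The token leaves this window for its predecessor, so the window contains $d$ and has nonempty backlog. Thus the maximal windows in $Q$ on $\pi$ with nonempty backlog partition $I$. By Lemma 10, those which lie in no closed window in $Q$ fill at least half of $I$. Each of them has a cargo of at least $C_i$ tokens, all of which pass through open covers into $W(Q)$. So $|W(Q)|\ge C_j/2=12s$, and (2) gives (3).

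Next put $\omega(Q)=o+\sum\min(e',L)$, and call $Q$ *crowded* if $\omega(Q)\ge2L$. A group of $Q$ inside $X(Q')$ is contained in $T(Q')\cup X(Q'')$ for a single successor $Q''$ of $Q'$. Therefore
$$w(Q)\le o+\sum\min(e',\omega(Q')).$$
If neither $Q$ nor any $Q'$ is crowded, the right side is at most $2\omega(Q)<4L$, and $Q$ is quiet.

Let $\Delta(Q)$ be $\min(e,L)$, increased by $3s$ if $Q$ is crowded. Then $\Delta(Q)\le9s$. Also $\Delta(Q)\le2e$, since a crowded window has $e\ge11s$. We prove
$$\Phi(Q)\le3e-\Delta(Q)$$
by downward induction on $a$. If $Q$ is quiet, (3) gives $\Phi(Q)\le\max(e,3e-9s)$, which suffices. Otherwise (2) and $\sum e'\le e-o+s$ give
$$\Phi(Q)\le3e+3s-\Big(o+\sum\Delta(Q')\Big).$$
If $Q$ is crowded, the bracket is at least $\omega(Q)\ge12s\ge\Delta(Q)+3s$. If it is not, some $Q'$ is crowded, and the bracket is at least $\omega(Q)+3s\ge\Delta(Q)+3s$. This completes the induction. The remaining claims follow from Lemma 9 and (2). □

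**Lemma 12** *There is a constant $M$ with $|W(Q)|\le Ms_j$ for all $Q$.*

**Proof:** For $j=0$ we have $|W(Q)|\le k^{2G}+C_0$. Let $Q$ be open with $j>0$. It suffices to show $|W(Q)|\le10w(Q)$.

Let $y$ be a vertex of depth $b$. The cargo of any window $P$ in $Q$ contains at most $2C_i$ tokens below $y$. This is clear if $B(P)$ is nonempty. Otherwise it follows by induction, because such tokens arrive from at most two parts, and not at all at level $0$.

The tokens of $T(Q)$ contribute $|T(Q)|$ to $w(Q)$. Every other token of $W(Q)$ is counted in some $\Phi(Q')$. Let $w'$ be the contribution of $X(Q')$ to $w(Q)$. If $|X(Q')|\le L_j$, then $\Phi(Q')\le3w'$.

Otherwise $w'\ge L_j$. Let $V_y$ be the set of tokens of $V(Q')$ below $y$. By Lemma 11, applied to the successor of $Q'$ anchored at $y$, at most $3|V_y|$ tokens below $y$ are counted in $\Phi(Q')$. At most $2C_j=8L_j$ of them are in $W(Q)$. Since $|V(Q')\setminus X(Q')|\le s_j$, the total over $y$ is at most
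$$8\sum_y\min(|V_y|,L_j)\le8(w'+s_j)\le10w'.\qquad\square$$

Call a window **active** if it has level $0$, or has a nonempty block, or is open with a closed cover. These windows require transfers.

**Lemma 13** *For every window $Q$ on a branch $\pi$, the active windows on $\pi$ which lie in $Q$ have total interval length $O(2^j)$.*

**Proof:** Windows are on $\pi$ unless stated otherwise. Level $0$ contributes $2^j$. Call an open window of positive level a *top* if its cover is closed. Tops are quiet, so by Lemma 10 the maximal tops strictly inside a top fill at most half of it. Hence all tops in $Q$ have total length at most $2\cdot2^j$.

For an open $Q$ of positive level, let $\mathcal R(Q)$ consist of the windows reached from $Q$ through open parts, including $Q$. It remains to show that the members of $\mathcal R(Q)$ with nonempty block have total length $O(2^j)$. The lemma follows by applying this to the given window, if it is open, and to all tops in it.

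Consider a maximal member $P$ with nonempty block. The blocks of all members lying in $P$ are disjoint subsets of $W(P)$, and $|W(P)|<2C_i$. So the members whose block has full length contribute at most $2\cdot2^j$.

Call the other nonempty blocks *short*. The members of level $i$ form maximal runs of consecutive intervals. Each run ends at $b$ or at the start of a maximal closed window in $Q$ of level at least $i$. These closed windows have disjoint intervals. Charging $2^i$ to each run therefore costs at most $4\cdot2^j$ over all levels. This pays for one short block per run.

A window with a short block has empty backlog. Take two successive short blocks in a run, and go from the window of the shallower one up to, but excluding, the window of the deeper one. Some window $P$ on this stretch must have a successor $P'$ which is *not* on $\pi$ and has nonempty backlog. We charge the shallower block to $P$.

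The window $P'$ lies in $Q$, and $|V(P')|\ge L_i$. If $P'$ is closed, the latter holds because it is not quiet. If it is open, it follows from $C_i\le|W(P')|\le3|V(P')|$. All tokens of $V(P')$ have the same exit $e<b$, which is at least the depth of the anchor of $P$ and less than that of $P'$. Thus the pair $(e,i)$ determines $P$.

For each $e$ which occurs, take the largest level $i(e)$ occurring with it and the corresponding set $V(P')$. No group of $Q$ meets two of these sets. By (1), $\sum_eL_{i(e)}\le33L_j$. Summing geometric series, the charged windows have total length at most $66\cdot2^j$. □

## 5. Construction of the decoder

We now prove Theorem 6. We describe a machine with stacks which follows an arbitrary branch $\pi$, and finally turn it into a network. All windows in this section are on $\pi$. **Round** $d$ is the time spent in the vertex of depth $d$.

For sufficiently negative $a$ the sets $V(Q)$ are empty, and so are all backlogs and cargoes by Lemma 11. We start the machine before the anchor of any other window. While a backlog is passed on, it stays contiguous and only loses prefixes. Hence:

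(∗) A substring of $Z(Q)$ of length $\ell$ is a concatenation of at most $\ell/C_j+2$ substrings of blocks of iterated predecessors of $Q$.

**Jobs.** The belt is a string divided into cells, one per depth. Cell boundaries are not stored. Initially the belt consists of the cargoes of level $J$, which do not depend on $\pi$. There are $m+4$ shelves. Each is a string of **fields** $0,\dots,J$ in this order, where field $j$ has length $C_j$.

Each window is treated after its cover. Let $H(Q)$ be the content of the cells in $I$ when the turn of $Q$ comes. If $Q$ is active or $|H(Q)|>2Ms_j$, it has the following **job**; otherwise nothing is done.

1. If $Q$ is open and has a closed cover, copy $W(Q)$ from the fields $j+1$ of the shelves.
2. Remove $H(Q)$ from the belt. If $Q$ is open and step 1 did not apply, extract $W(Q)$ from it. For $j>0$, insert $W(Q)$ in its place. For $j=0$, deliver $T(Q)$.
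3. If $B(Q)$ is nonempty, write it into field $j$ of a shelf. Choose one whose field $j$ holds neither $B(Q^-)$ nor a block meeting $Z(Q^-)$.

These steps are possible. By (∗) and Lemma 11, step 3 excludes at most $m+3$ shelves. In step 1, $W(Q)$ is a substring of the backlog of the cover. It thus consists of $O(1)$ substrings of blocks which step 3 has written and protected. For step 2, note that after the turn of an open window each cell of its cargo is a substring of the corresponding belt cell. This follows by downward induction on the level. So $W(Q)$ is extracted as at most $2^j$ substrings.

After the turn of $Q$ its cells hold at most $2Ms_j$ tokens. Hence $|H(Q)|\le4Ms_j$ for all $Q$. The job of an active window of level $i$ adds at most $Ms_i$ tokens to the belt, and any other job removes more than $Ms_i$ on balance. Lemma 13 therefore gives
$$\sum_{P\text{ in }Q,\ P\text{ has a job}}2^i=O(2^j).\tag{4}$$

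**Schedule.** The **period** of $Q$ consists of the rounds in $[a-2^j,a-2^{j-1})$ if $j>0$, and of round $a-1$ if $j=0$. A job is released at the start of its period. The machine always works on the unfinished released job of lowest level, as in [12].

We shall show that every job ends within its period. Until the first violation of this claim, the following statements hold. A job ends before the jobs of its parts begin. Step 1 for a part of $Q$ ends before the second successor of $Q$ is released, so the protection in step 3 lasts long enough. Interruptions are nested. Every window of lower level whose period meets that of $Q$ lies in $Q^-$.

A job makes $O(1)$ **accesses**, each of which reads or replaces a contiguous **region** of the belt or of a shelf. The region lies within the first $O(s_j)$ symbols. For shelves this is clear. For the belt it follows from (4), because only cells of $Q^-$ remain in front of $H(Q)$.

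On any one string, the region of an interrupting access lies in front of that of the interrupted access. For the belt this holds because the interrupting window lies in $Q^-$. For shelves, the field numbers can coincide only when a part of $Q^-$ reads while $Q$ writes, and then step 3 has chosen a different shelf.

**Accesses.** A string may contain several **cursors**. Only the first can be moved, and it cannot pass the second. Symbols are inserted and deleted next to it. Cursors are created and removed at the front of the string.

An access to a region $R$ borrows the first cursor if this is strictly in front of the end of $R$, and creates a new one otherwise. It moves the cursor to $R$ and does its work. If it created the cursor, it then returns it to the front and removes it.

The second cursor is never in the way. It was at or behind the end of the region for which the first cursor was created, and $R$ equals or precedes that region. A cursor is borrowed only while its user is traveling, since otherwise it is in a region behind $R$. An interruption of level $i$ changes the remaining distance of that journey by $O(s_i)$. By (4) for $Q^-$, the job of $Q$ travels $O(s_j)$ in total.

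Intermediate data are kept on a fixed number of work stacks, which each job leaves as it found them. Let a **command** repeat one elementary operation, such as moving, copying, or deleting a symbol, up to $s_0$ times on the work stacks, the belt, or one named shelf. A job handles $O(2^j)$ substrings of total length $O(s_j)$, so it takes $O(2^j)$ commands.

A string with cursors can be realized by a fixed number of stacks. We use the theorem that a tape with several heads can be simulated in real time by tapes with one head each [6,11]. In particular, finitely many initially empty stacks simulate a double-ended queue over a finite alphabet with $O(1)$ steps per operation.

Store the segments between cursors as such queues, alternating between two simulators. Only the first two segments are ever used. To create a cursor, save the state of the simulator not holding the first segment, push markers on its stacks, and start it afresh above them. After removing the cursor, pop these stacks down to the markers and restore the state.

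This clearing takes time proportional to the number of operations performed on the segment, which is $O(s_j)$ by (4). It thus adds $O(2^j)$ commands to the job. It may be interrupted: an interrupting access finds no cursor to borrow, so it works above markers of its own.

Now execute $c$ commands per round. If the job of $Q$ were unfinished at the end of its period, at least $c2^{j-1}$ commands would have been spent on it and on jobs in $Q^-$. By (4) these use $O(2^j)$ commands. So for a sufficiently large constant $c$ no violation occurs.

**Control.** The machine need not compute its commands. Those of round $d$ depend only on the shape of $t$ and on the vertex $v$ of $\pi$ at depth $d$, because no job is released before its anchor is reached. They can be written with $O(\log(2\rho))=O(G)$ bits, hence as a word of $G/2$ letters over a fixed alphabet. Attach the $h$th letter to every node in the $h$th layer of $v$.

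Represent each token by one symbol which records its label, the positions of its nonempty children, and its letter, if any. There is no circularity, since the commands and the constant $c$ do not depend on the values or the alphabet of these symbols.

The machine keeps the tokens of the current vertex in breadth-first order, with the current node marked. During the first $G/2$ edges of a round it collects the letters. During the last $G/2$ edges it executes the commands. The job of level $0$ delivers the tokens of all children of the vertex, which are appended to the list before the last edge is taken. The list has at most $k^{2G}$ entries. Moving the mark to a prescribed child, and extracting the next vertex, take time at most quadratic in this number, which is $O(\rho)$.

A command reaches a shelf by two **exchanges**. An exchange swaps a fixed set of stacks with those of the shelf whose number is held in a counter. A round thus takes $O(\rho G)$ steps and $O(1)$ exchanges. Hence each edge of $t$ can be processed by a constant number of stages, each consisting of $\rho$ steps and one conditional exchange. The machine idles when it has to wait.

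**The network.** Following [15], represent a stack $c_1c_2\dots$ over $\{1,\dots,p\}$ by $x=\sum_h2c_h\beta^{-h}\in[0,1]$, where $\beta=2p+1$. The indicator of $c_1\ge l$ is
$$(\beta x-2l+1)_+-(\beta x-2l)_+.$$
Given the top symbol, pushing and popping are affine. For a bit $z$ and $x\in[0,1]$ we have $zx=(x+z-1)_+$. Store the control state as a unit vector, and the counter, scaled to $[0,1]$, as one coordinate. Then a step costs $O(1)$ neurons, an exchange costs $O(m)$, and a configuration has $O(m)$ coordinates.

Add one coordinate for the current label, which is the output $\mathrm{dec}_0$, and a first coordinate which is $1$ or $0$ according to whether the current node exists. Let $\mathrm{dec}_h$ process the edge to the $h$th child, and put $F=\{x\mid x_1<1/2\}$. This network has $O(\rho+m)=O(\rho)$ neurons and does not depend on $t$. The rounds before round $0$ are the same for all branches. The configuration which they produce is a code of $t$. This proves Theorem 6. □

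The upper bounds carry over to the logistic function $\sigma$ if, as in [8, Theorem 3], the weights may depend on a finite set of trees to be decoded. Let $\eta>0$ be smaller than every positive ReLU argument which occurs for this set. Replace $z_+$ by
$$\frac4\varepsilon\Big(\sigma\big(\varepsilon z-K(1-h)\big)-\frac h2\Big),\qquad h=\sigma\big(K'(z-\eta)\big).$$
Choosing $\varepsilon$ small, then $K$ large, then $K'$ large approximates $z\cdot1_{z>\eta}$ uniformly near all arguments which occur. That function is continuous at these arguments and agrees there with $z_+$, so the same trees are decoded.

## 6. Conclusion

The size of a recursive ReLU decoder is determined, for each shape and each dimension above a constant, by a covering property of the shape. Linear growth is the exact condition for a decoder of fixed size. Knowing the shape in advance saves at most a constant factor, since one network serves all trees of a given density.

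Two questions remain open. Our codes are computed from the whole tree, and we do not know when a recursive encoder of comparable size can produce suitable codes. For the logistic function we have only the upper bound on finite sets, so it is not settled whether linear growth is necessary there.
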